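# The Price of a Euclidean Proximal Oracle in Non-Euclidean Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods such as MELMO minimize $f(x)+g(Tx)$ in the geometry of a chosen norm, but access $g$ only through its Euclidean proximal operator. We determine the cost of this mismatch. To each norm we attach an index $\kappa$: the largest depth at which the unit ball and its polar shatter binary trees with margins whose product is at least one. For every norm, a deterministic algorithm needs $\widetilde\Omega(\kappa)$ Euclidean projections to compute one approximate projection in that norm. For every norm with enough symmetries, $\widetilde{\mathcal O}(\kappa)$ suffice. This class includes all $\ell_p\to\ell_q$ operator norms and all unitarily invariant norms.

For these norms, with $T=I$ and weakly convex $g$, we find an $\epsilon$-stationary point with $\mathcal O(\epsilon^{-2})$ gradients and $\widetilde{\mathcal O}(\kappa\epsilon^{-2})$ proximal calls. In high dimension we prove matching lower bounds for the main geometries. The proximal complexity is $\widetilde\Theta(n^{1/3}\epsilon^{-2})$ for the maximum norm on $\mathbb R^n$, and $\widetilde\Theta(\sqrt d\,\epsilon^{-2})$ for the spectral and nuclear norms on $d\times d$ matrices.

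## 1 Introduction

Many models in learning and signal processing combine a smooth loss with a non-smooth penalty. They lead to the problem
$$\min_{x\in\mathbb R^n}F(x)=f(x)+g(Tx),\tag{P}$$
where $f$ is smooth with respect to a norm $\|\cdot\|$, $g$ is weakly convex, and $T$ is linear.

The two terms favor different geometries. The norm is chosen to suit $f$, as in sign descent or spectral descent. The available proximal operator of $g$ is usually the Euclidean one. Najar's MELMO [1] combines the two by taking non-Euclidean steps on a Euclidean Moreau envelope. Its guarantee is $\mathcal O(\epsilon^{-3})$ iterations, with norm-equivalence factors in the constant. For $T=I$ one can instead ignore the norm and run the Euclidean proximal gradient method. This takes $\mathcal O(D^2\epsilon^{-2})$ steps, where $D$ is the distortion between the two norms.

We ask how many Euclidean proximal calls a non-Euclidean step requires. Distortion does not determine the answer. On $d\times d$ matrices, the maximum entry and the maximum absolute row sum both have distortion $d$, yet their costs are $\widetilde\Theta(d^{2/3})$ and $\widetilde\Theta(d)$.

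Our contributions are the following.

- We characterize the cost of a non-Euclidean projection by one index $\kappa$ (Theorem 2). The lower bound holds for every norm. It is tight up to logarithms for every norm with enough symmetries.
- We give a method for (P) that uses $\mathcal O(\epsilon^{-2})$ gradients, with no norm-equivalence factor, and returns an exact subgradient as a certificate (Theorem 1). It extends to non-surjective $T$ (Corollary 1).
- We show that the cost $\kappa$ cannot be amortized along the trajectory (Theorem 3). For $\ell_p$ with $p\ge2$ and for every unitarily invariant norm, $\widetilde\Omega(\kappa\epsilon^{-2})$ calls are needed in high dimension, even if $f$ is known and $g$ is convex and Lipschitz.

All results count oracle calls of deterministic algorithms. Computations that involve only the norm and $T$ are free.

### 1.1 Related Work

#### 1.1.1 Non-Euclidean Methods

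The exponent $1/3$ appears in the maximum flow algorithm of Christiano et al. [2]. Adil et al. [3] solve $\ell_p$ regression with $\widetilde{\mathcal O}(n^{|p-2|/(2p+|p-2|)})$ weighted least-squares problems. These results concern affine sets and change the weights between calls. Our index gives the same exponents for arbitrary convex sets with a fixed metric.

The closest work is on convex optimization in nondual settings [4, 5, 6]. Bullins, Guzmán, Martínez-Rubio and Molina [4] bound subgradient complexity by the sequential fat-shattering dimension of [7]. Our Lemma 4 is a version of their minimax and symmetrization argument. What we add is the dependence on both the ball and its polar, the proximal lower bounds, and the symmetry argument that makes the bounds meet. Dimension factors for subgradient oracles in the spectral geometry are studied in [8].

#### 1.1.2 Non-smooth Optimization

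Variable smoothing [9] has complexity $\mathcal O(\epsilon^{-3})$. For convex $g$ in Euclidean space, accelerated methods reach $\widetilde{\mathcal O}(\epsilon^{-5/2})$ [10]. Our method uses the separating functions of projective splitting [11] and accuracy certificates in the sense of [12]. Its final phase resembles Ekeland's principle and recursive regularization [13].

Our lower bounds use resisting oracles, as do [14] for proximal oracles and [15] for stationary points. A known concave quadratic and a hidden convex set are used in [16] to obtain a Euclidean $\Omega(\epsilon^{-2})$ bound on projections. Theorem 3 shares this starting point.

## 2 Notation & Preliminaries

We write $|\cdot|$ for the Euclidean norm and $B$ for its unit ball. The unit ball of $\|\cdot\|$ is $K$. Its polar $K^\circ$ is the unit ball of the dual norm $\|\cdot\|_*$. Put $R(V)=\sup_{x\in V}|x|$. The *distortion* is $D=D(K)=R(K)R(K^\circ)\ge1$.

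The letters $c,C$ denote positive absolute constants. Tildes hide powers of $\log(2nD)$.

### 2.1 Relevant Function Classes and Regularity

We assume $\|\nabla f(x)-\nabla f(y)\|_*\le L_{\nabla f}\|x-y\|$ with $L_{\nabla f}>0$. The function $g:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is proper and lower semi-continuous, and $g+\frac\rho2|\cdot|^2$ is convex. Its subdifferential is $\partial g(z)=\partial(g+\frac\rho2|\cdot|^2)(z)-\rho z$. For a starting point $x_1$, set
$$\tau=R(TK),\qquad L=L_{\nabla f}+2\rho\tau^2,\qquad F(x_1)-\inf F\le\Delta<\infty.$$

### 2.2 The Proximal Oracle

A *proximal call* returns
$$\operatorname{prox}_{\beta g}(w)=\arg\min_z\Big\{g(z)+\frac1{2\beta}|z-w|^2\Big\}$$
for a chosen $w$ and $0<\beta\le1/(2\rho)$. Every $\beta>0$ is allowed when $\rho=0$. The minimum value is the Moreau envelope $g^\beta(w)$.

**Definition 1 (Projection complexity).** An algorithm has a Euclidean projection oracle for an unknown nonempty closed convex set $Z\subset\mathbb R^n$. It must output $z\in Z$ with $\|z\|\le2\min_{z'\in Z}\|z'\|$. We denote by $Q(K)$ the least worst-case number of calls of a deterministic algorithm for this task.

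### 2.3 Shattering and the Index of a Norm

**Definition 2 (Sequential shattering [7]).** Every nonempty bounded set $V$ *shatters depth $0$*. It *shatters depth $k$ at margin $s>0$* if there are $u\in B$ and $\theta\in\mathbb R$ such that both sets
$$V_\pm=\{x\in V:\pm(\langle u,x\rangle-\theta)\ge s\}$$
shatter depth $k-1$ at margin $s$. Let $\operatorname{fat}_s(V)$ be the largest such depth, with $\operatorname{fat}_s(\emptyset)=-1$. Let $s_k(V)$ be the supremum of the margins at depth $k$.

Equivalently, there is a complete binary tree whose nodes carry pairs $(u,\theta)$ and whose leaves carry points of $V$. Each leaf satisfies the inequality prescribed by its path at every node above it.

**Definition 3 (Index).** Put $s_k^+(V)=\max_{j\le k}\frac jk\,s_j(V)$, and
$$\kappa(K)=\max\{k:s_k(K)s_k(K^\circ)\ge1\},\qquad \kappa^+(K)=\max\{k:s_k^+(K)s_k^+(K^\circ)\ge1\}.$$

Since $s_1(K)=R(K)$, Lemma 2 in the appendix gives $1\le\kappa\le\kappa^+\le D$.

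A norm has *enough symmetries* if the group of orthogonal maps preserving it has no invariant subspace other than $0$ and $\mathbb R^n$. This holds for any norm on vectors, matrices or tensors that is invariant under signed permutations of each index. For norms with enough symmetries, Lemma 3 gives
$$\kappa^+\le2^{14}\kappa.\tag{1}$$

### 2.4 Stationarity Measures

A point $x$ is *$\epsilon$-stationary* if some $y\in\partial g(Tx)$ satisfies $\|\nabla f(x)+T^*y\|_*\le\epsilon$.

For non-surjective $T$ we use a two-residual test, in the spirit of [1, 9]. An *$\epsilon$-certificate* is a triple $(x,z,y)$ with
$$y\in\partial g(z),\qquad\|\nabla f(x)+T^*y\|_*\le\epsilon,\qquad|Tx-z|\le\epsilon.$$

## 3 Projective Splitting with Cuts

The inner routine approximately minimizes $h+\psi$ over a ball. The convex function $h$ is available through proximal calls. The convex function $\psi$ is known and $\Lambda$-Lipschitz for the norm. Each call removes part of a set of primal-dual pairs. The next query is chosen by the strategy of Lemma 4.

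> **Algorithm 1:** $\mathrm{Split}(h,\psi,x_0,r,\Lambda,\eta)$
>
> Let $k=\kappa^+(K)+1$. Choose $t>0$ with $s_k^+(tK)\le1$ and $s_k^+(K^\circ/t)\le1$. Set $\beta=r/(t^2\Lambda)$ and $S=S_0=(x_0+rK)\times\Lambda K^\circ$.
>
> For $i=1,2,\dots$, while $S\ne\emptyset$:
>
> 1. Let $(x,y)$ be the point named by Lemma 4, in the coordinates $(t(x-x_0)/r,\ y/(t\Lambda))$.
> 2. Set $a_i=\operatorname{prox}_{\beta h}(x+\beta y)$ and $b_i=y+(x-a_i)/\beta$.
> 3. Set $a_i'=\operatorname{prox}_{\beta\psi}(x-\beta y)$ and $b_i'=-y+(x-a_i')/\beta$.
> 4. Define the affine function $\varphi_i(x',y')=\langle x'-a_i,b_i-y'\rangle+\langle x'-a_i',b_i'+y'\rangle$.
> 5. Replace $S$ by $S\cap\{\varphi_i\le-\eta\}$.
>
> Find convex weights $\lambda_i$ with $\sum_i\lambda_i\varphi_i>-\eta$ on $S_0$. Return $(\bar a,\bar b)=\sum_i\lambda_i(a_i,b_i)$.

Now let $T$ be surjective. We run Split in the norm $\|u\|_T=\min\{\|v\|:Tv=u\}$. Its unit ball is $TK$ and its dual norm is $\|T^*\cdot\|_*$. A *lift* of $u$ is a minimizer $v$ in this definition.

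> **Algorithm 2:** Outer iteration
>
> Set $J=1+\lceil\log_2D(TK)\rceil$, $r=\frac{\epsilon}{40L}$, $\alpha=\frac\epsilon{16J}$, $r_j=2^{1-j}r$ and $\eta_j=\alpha r_j/6$. Start at $x=x_1$.
>
> 1. Let $y_0$ minimize $\|\nabla f(x)+T^*y\|_*$. If the minimum exceeds $\epsilon/40$, add to $x$ a minimizer of $\langle\nabla f(x),\cdot\rangle$ over $rK\cap\ker T$, and repeat this step.
> 2. Set $h(u)=g(Tx+u)+\rho|u|^2-\langle y_0,u\rangle$ and $u_0=0$.
> 3. For $j=1,\dots,J$, set $\psi_j(u)=\frac\epsilon{16}\|u\|_T+\alpha\sum_{i=1}^{j-1}\|u-u_i\|_T$ and compute
> $$(u_j,\bar b_j)=\mathrm{Split}(h,\psi_j,u_{j-1},2r_j,\epsilon/8,\eta_j).$$
> If $j=1$ and $\|u_1\|_T>r$, add a lift of $ru_1/\|u_1\|_T$ to $x$ and go to step 1.
> 4. Set $\beta=r^2/(\eta_JR((TK)^\circ)^2)$, $a=\operatorname{prox}_{\beta h}(u_J+\beta\bar b_J)$ and $b=\bar b_J+(u_J-a)/\beta$. Return $x$ plus a lift of $a$, together with $y=b+y_0-2\rho a$.

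### 3.1 Convergence Analysis

**Theorem 1 (Upper bound in every norm).** Let $T$ be surjective. Algorithm 2 returns an $\epsilon$-stationary point and a subgradient certifying it. It uses at most $1+3200L\Delta/\epsilon^2$ gradients of $f$. For each gradient it makes at most
$$C\,\kappa^+(TK)\log^4\big(2D(TK)\big)$$
proximal calls.

The proof is in Appendix A.2. A slack variable removes the surjectivity assumption.

**Corollary 1 (Arbitrary $T$).** Let $g$ be $L_g$-Lipschitz for $|\cdot|$, and let $f+g^{\beta_0}\circ T$ be bounded below for some $\beta_0>0$. As $\epsilon\to0$, an $\epsilon$-certificate can be found with $\mathcal O(\epsilon^{-2})$ gradients and $\widetilde{\mathcal O}(\epsilon^{-5/2})$ proximal calls, in any norm. For the $\ell_1$ norm, $\widetilde{\mathcal O}(\epsilon^{-7/3})$ proximal calls suffice. Here tildes hide powers of $\log(2n/\epsilon)$, and no norm-equivalence constant appears.

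The proof is in Appendix A.3.

### 3.2 Optimality

Our main result identifies the cost of a single non-Euclidean projection.

**Theorem 2 (Projection complexity).** For every norm on $\mathbb R^n$,
$$\frac{c\,\kappa}{\log(2D)}\le Q(K)\le C\,\kappa^+\log^3(2D).$$
If the norm has enough symmetries, then $Q(K)=\widetilde\Theta(\kappa)$.

The proof is in Appendix A.4. In particular, such a norm and its dual have the same projection complexity up to logarithms.

An algorithm for (P) queries the same $g$ throughout, so it might hope to reuse information between steps. The next theorem rules this out in the main geometries.

**Theorem 3 (Lower bound for stationarity).** Let $n\ge C$ and $L\Delta/\epsilon^2\ge C\log^2(2n)$. Consider either of the following cases.

- The norm is $\ell_p$ on $\mathbb R^n$, or Schatten-$p$ on $d\times d$ matrices with $n=d^2$, where $2\le p\le\infty$. Put $n_0=n$.
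- The norm is any unitarily invariant norm on $d\times d$ matrices. Put $n_0=d$.

There are an $L$-smooth $f$ and a point $x_1$ with the following property. Take any deterministic algorithm that knows $f$ and makes fewer than
$$\frac c{\log^3(2n)}\min\Big\{\kappa\frac{L\Delta}{\epsilon^2},\ n_0\Big\}$$
proximal calls. Then for some convex Lipschitz $g$, with $T=I$ and $F(x_1)-\inf F\le\Delta$, no point within $\|\cdot\|$-distance $\epsilon/L$ of the output is $\epsilon$-stationary.

The proof is in Appendix A.6. With Theorem 1 and (1), the complexity in these geometries is $\widetilde\Theta(\kappa L\Delta/\epsilon^2)$ whenever this quantity is at most $n_0$.

## 4 Examples

**Proposition 1.** With $a=|\frac12-\frac1p|$, the index takes the following values up to logarithmic factors.

| Norm | Distortion $D$ | Index $\kappa$ |
|---|---|---|
| $\ell_p$ on $\mathbb R^n$ | $n^a$ | $n^{a/(1+a)}$ |
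| $\ell_1$ or $\ell_\infty$ on $\mathbb R^n$ | $\sqrt n$ | $n^{1/3}$ |
| Unitarily invariant, $d\times d$ | $D$ | $D$ |
| Spectral or nuclear, $d\times d$ | $\sqrt d$ | $\sqrt d$ |
| $\ell_\infty\to\ell_\infty$, $d\times d$ | $d$ | $d$ |

The proof is in Appendix A.5. In $\ell_\infty$, the distortion comes from very sparse directions, which support only shallow trees. In the spectral norm, it is attained on an entire row, which supports deep trees.

## 5 Discussion

A Euclidean proximal oracle is compatible with the $\epsilon^{-2}$ rate in every norm. For norms with enough symmetries, the cost of a non-Euclidean projection is $\kappa$ up to logarithms. In the sign, spectral and nuclear geometries, this cost recurs along the whole trajectory.

The results have four limitations.

- The strategy of Lemma 4 is defined by backward induction, and we make no claim about its arithmetic cost.
- The lower bounds concern deterministic algorithms and an unknown $g$. They do not preclude faster methods for a specific penalty.
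- Without symmetry, $\kappa^+$ can be much larger than $\kappa$, and we do not close this gap.
- We prove the lower bound for stationarity only for the norms listed in Theorem 3.

## References

1. F. Najar. Variable smoothing for weakly convex problems with non-Euclidean directions. arXiv:2608.04584, 2026.
2. P. Christiano, J. Kelner, A. Mądry, D. Spielman, S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. STOC, 2011.
3. D. Adil, R. Kyng, R. Peng, S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. SODA, 2019.
4. B. Bullins, C. Guzmán, D. Martínez-Rubio, M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.
5. D. Martínez-Rubio, C. Guzmán. Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates. arXiv:2609.20701, 2026.
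6. T. Loginov et al. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
7. A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. JMLR, 2015.
8. L. Lai, T. Lin, J. Zhang. Nonsmooth optimization via orthogonalized momentum. arXiv:2609.13677, 2026.
9. A. Böhm, S. Wright. Variable smoothing for weakly convex composite functions. JOTA, 2021.
10. W. Kong, R. Monteiro. An accelerated inexact proximal point method for solving nonconvex-concave min-max problems. SIAM J. Optim., 2021.
11. J. Eckstein, B. Svaiter. A family of projective splitting methods for the sum of two maximal monotone operators. Math. Program., 2008.
12. A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. Math. Oper. Res., 2010.
13. Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.
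14. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
15. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
16. The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206, 2026.
17. C. Schütt. Entropy numbers of diagonal operators between symmetric Banach spaces. J. Approx. Theory, 1984.
18. V. Milman, G. Schechtman. *Asymptotic Theory of Finite Dimensional Normed Spaces*. Springer, 1986.
19. K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math., 1994.

## A Proofs

### A.1 Preliminaries

Write $\binom h{\le j}=\sum_{i\le j}\binom hi$. The binary entropy bound gives $\binom h{\le h/16}\le2^{0.34h}$.

**Lemma 1 (Counting leaves).** Label the nodes of a complete binary tree of depth $h$ by pairs $(u,\theta)\in B\times\mathbb R$, and its leaves by points. Call a node *bad* for a leaf below it if the leaf violates its inequality there at margin $s$. Then the number of leaves that lie in $V$ and have at most $e$ bad nodes is at most
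$$\binom h{\le\operatorname{fat}_s(V)}\binom h{\le e}.$$

*Proof.* Follow the path of such a leaf, maintaining a set $W$ that starts as $V$. At each node, at most one of $W_\pm$ has the same $\operatorname{fat}_s$ as $W$. Guess that side, or a fixed side if there is none.

Record each wrong guess in one of two lists, according to whether the node is bad. After a wrong guess at a good node, replace $W$ by the side containing the leaf. This lowers $\operatorname{fat}_s(W)$, so it happens at most $\operatorname{fat}_s(V)$ times. The two lists determine the path. ∎

**Lemma 2 (Balls and coverings).** If $V$ lies in a ball of radius $r$, then $s_k(V)\le r/\sqrt k$, and hence $s_k^+(V)\le r/\sqrt k$. If $V$ is covered by at most $2^{k/2}$ balls of radius $r$, then $s_k(V)\le4r/\sqrt k$.

*Proof.* Translate the ball to the origin. Follow a random path with signs $\sigma_i$ to a leaf $x$. Then $ks\le\sum_i\sigma_i(\langle u_i,x\rangle-\theta_i)$. Taking expectations gives $ks\le r\,\mathbb E|\sum_i\sigma_iu_i|\le r\sqrt k$.

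For the second claim, one ball contains at least $2^{k/2}$ leaves. By Lemma 1 with $e=0$, it shatters a depth greater than $k/16$. Apply the first claim. ∎

**Lemma 3 (Symmetry).** Let $V$ be the unit ball of a norm with enough symmetries, and let $k\le\sqrt n$. Then $s_{\lceil2^{-14}k\rceil}(V)\ge s_k^+(V)$. Consequently (1) holds.

*Proof.* The claim is trivial for $k\le2^{14}$, so assume otherwise. Let $j\le k$ maximize $js_j(V)$, and put $A=2^{10}$. If $j\ge k/A$, monotonicity of $s_j$ gives the claim.

Otherwise set $m=\lceil k/(Aj)\rceil\le2k/(Aj)$ and $s=s_j(V)/2$. Maximality of $j$ gives $R(V)\le2js$. Take a tree of depth $j$ and margin $s$. Apply to it $m$ independent Haar-distributed orthogonal symmetries $\gamma_1,\dots,\gamma_m$. Concatenate these copies into a tree of depth $h=mj$. Its leaves are the averages $\frac1m\sum_l\gamma_lx_l\in V$, and its thresholds are the original ones divided by $m$.

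By irreducibility, $\mathbb E[\gamma xx^\top\gamma^\top]=|x|^2I/n$. Also $\mathbb E\gamma=0$, since $-I$ is a symmetry. Fix a leaf and a node above it in copy $i$, with direction $\gamma_iu$. The other copies contribute $\zeta=\sum_{l\ne i}\langle\gamma_iu,\gamma_lx_l\rangle$, and
$$\mathbb E\zeta^2\le\frac{mR(V)^2}n\le\frac{8kj\,s^2}{An}\le\frac{8s^2}A.$$
The node is good at margin $s/(2m)$ unless $|\zeta|>s/2$. That event has probability at most $1/32$.

Hence, for some choice of symmetries, at least half of the $2^h$ leaves have at most $h/16$ bad nodes. Since $h\ge k/A>16$, we have $2^{h-1}>2^{0.68h}$. Lemma 1 therefore gives $\operatorname{fat}_{s/(2m)}(V)>h/16\ge2^{-14}k$. Finally, $s/(2m)\ge\frac A8s_k^+(V)$.

The John ellipsoid of $K$ is invariant under its symmetries, so it is a Euclidean ball. Thus $\kappa^+\le D\le\sqrt n$. Applying the claim to $K$ and $K^\circ$ with $k=\kappa^+$ proves (1). ∎

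The *cutting game of depth $b$* starts from a compact convex set $S=S_0$. In each round the player names a point $\zeta\in S_0$. The opponent replies with an affine function $\ell$ such that $|\nabla\ell|\le1$ and $\ell(\zeta)\le-b$. Then $S$ becomes $S\cap\{\ell\ge0\}$.

We will use one observation twice. Suppose the named point is the point of $S$ nearest to a fixed point $\zeta_0$. By the projection inequality,
$$\operatorname{dist}(\zeta_0,S)^2\ \text{ increases by at least }b^2.\tag{2}$$

**Lemma 4 (Cutting game).** Let $V_1,V_2$ be symmetric convex bodies with $s_k^+(V_i)\le1$. The player can empty $S_0=V_1\times V_2$ in $C(1+b^{-2})k\log^2(2k)$ rounds.

*Proof.* By (2), $\lceil64^2/b^2\rceil$ rounds of depth $b$ either empty $S$ or confine it to a halfspace at distance $64$ from a prescribed point. So it suffices to treat $b=64$. The hypothesis gives $R(V_i)\le k$, and $\operatorname{fat}_\alpha(V_i)\le k/\alpha$ for $\alpha\ge2$.

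*Step 1: a random opponent.* Suppose the player cannot force emptiness in $N$ rounds. By backward induction, the opponent can keep $S$ nonempty. Call a reply *safe* if it preserves this ability.

At any such position, the open sets $\{\ell<-32\}$ of the safe replies cover $S_0$. By compactness and the minimax theorem, some finitely supported distribution on safe replies satisfies $\mathbb E\ell(x)\le-32$ for all $x\in S_0$.

In round $t$, draw two independent replies from this distribution. A fair coin selects one of them, $\ell_t$, to be played. Call the other $\ell_t'$. Choose a point $X$ of the final set as a function of $\ell_1,\dots,\ell_N$. Then
$$\ell_t(X)\ge0,\qquad\mathbb E\ell_t'(X)\le-32,\qquad\ell_t'(X)\ge-3k.\tag{3}$$
The last bound holds because a safe reply is nonnegative somewhere on $S_0$.

*Step 2: predictors.* We use the expert construction of [7]. Fix $\alpha\ge2$ and partition $[-k,k]$ into at most $k$ intervals of length at most $\alpha$. A predictor receives $2N$ vectors $u\in B$ in sequence and maintains a set $W$, initially $V_i$.

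Call an interval $I$ *heavy* if $\{x\in W:\langle u,x\rangle\in I\}$ has the same $\operatorname{fat}_\alpha$ as $W$. When $W\ne\emptyset$, two heavy intervals cannot be separated by a gap of $2\alpha$. So some number is within $2\alpha$ of every point of every heavy interval.

A predictor is specified by a list of at most $k/\alpha$ pairs (time, interval). At a listed time, it predicts the midpoint of the interval and restricts $W$ to that interval. At other times, it predicts the number just described, or $0$ if $W$ is empty. There are at most $(3Nk)^{k/\alpha}$ predictors.

Given $x\in V_i$, list the times at which its interval is not heavy. Each such time lowers $\operatorname{fat}_\alpha(W)$, so the list is admissible. This predictor estimates every $\langle u,x\rangle$ within $2\alpha$.

*Step 3: guessing the coins.* Show the two replies of each round, before the coin toss, to a pair of predictors, one for each factor. If exactly one predicted value is below $-4\alpha$, the pair guesses that this reply will not be played. A fixed pair makes at least $M$ guesses, all correct, with probability at most $2^{-M}$.

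Some pair estimates all values at $X$ within $4\alpha$. By (3) it never guesses wrongly. It also makes at least $M_\alpha=\#\{t:\ell_t'(X)<-8\alpha\}$ guesses. A union bound gives
$$\mathbb EM_\alpha\le\frac{2k}\alpha\log_2(3Nk)+2.$$
Summing over powers of two $\alpha\in[2,k]$ and using (3),
$$32N\le\sum_t\mathbb E[-\ell_t'(X)]\le16N+\sum_\alpha16\alpha\,\mathbb EM_\alpha.$$
Thus $N\le2k\log_2k\,\log_2(3Nk)+4k$, which implies $N\le Ck\log^2(2k)$. ∎

**Lemma 5 (Split).** Algorithm 1 makes at most $C(1+r\Lambda/\eta)\kappa^+\log^2(2\kappa^+)$ calls. Its output has the following properties.

1. $(h+\psi)(\bar a)\le(h+\psi)(x')+\eta$ for every $x'\in x_0+rK$.
2. If $\|\bar a-x_0\|\le r/2$, then $\|\bar b\|_*\le\Lambda+2\eta/r$, and $\langle a-\bar a,b-\bar b\rangle\ge-\eta$ whenever $b\in\partial h(a)$.

*Proof.* We have $b_i\in\partial h(a_i)$ and $b_i'\in\partial\psi(a_i')\subset\Lambda K^\circ$. At the named point, $\varphi_i$ equals
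$$\sigma^2:=(|x-a_i|^2+|x-a_i'|^2)/\beta.$$
Its gradient is $(b_i+b_i',\ a_i-a_i')$. In the coordinates $(x/\sqrt\beta,\sqrt\beta y)$, the gradient has length $\sqrt2\sigma$, by the parallelogram identity.

If $\sigma=0$, the cut empties $S$. Otherwise its depth is $(\sigma^2+\eta)/(\sqrt2\sigma)\ge\sqrt{2\eta}$. Up to translation, the coordinates of Algorithm 1 are these coordinates divided by $\sqrt{r\Lambda}$. Lemma 4 gives the call bound. The final weights exist by the minimax theorem.

Let bars denote averages with these weights. By convexity, for $(x',y')\in S_0$,
$$-\eta<(h+\psi)(x')-h(\bar a)-\psi(\bar a')+\langle y',\bar a-\bar a'\rangle.$$
Minimize over $y'$ and use $\psi(\bar a)\le\psi(\bar a')+\Lambda\|\bar a-\bar a'\|$. This proves the first claim.

For the second claim, put $e=\sum_i\lambda_i\langle a_i,b_i\rangle-\langle\bar a,\bar b\rangle$, and define $e'$ in the same way. Both are nonnegative by monotonicity. Take $y'=-\bar b'$ and $x'=\bar a+v$ with $\|v\|\le r/2$. Then
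$$-\eta<\langle v,\bar b+\bar b'\rangle-e-e'.$$
Hence $e\le\eta$ and $\|\bar b+\bar b'\|_*\le2\eta/r$. Averaging $\langle a-a_i,b-b_i\rangle\ge0$ gives $\langle a-\bar a,b-\bar b\rangle\ge-e$. ∎

### A.2 Proof of Theorem 1

The function $h$ is convex. Its proximal operator with parameter $\beta$ requires one call for $g$ with parameter $\beta/(1+2\rho\beta)$, which is admissible. By Lemma 5, each of the $J$ runs of Split makes at most $CJ\kappa^+\log^2(2\kappa^+)$ calls. This gives the bound per gradient.

*Descent.* By duality, the minimum in step 1 equals $\max\{\langle\nabla f(x),v\rangle:v\in K\cap\ker T\}$. A move in step 1 therefore lowers $F$ by at least $\epsilon r/40-Lr^2/2=\epsilon r/80$.

Suppose $\|u_1\|_T>r$. Lemma 5 gives $h(u_1)+\frac\epsilon{16}\|u_1\|_T\le h(0)+\epsilon r/96$. By convexity, $u=ru_1/\|u_1\|_T$ satisfies $h(u)\le h(0)-\epsilon r/20$. For its lift $v$,
$$F(x+v)-F(x)\le\langle\nabla f(x)+T^*y_0,v\rangle+\frac{Lr^2}2+h(u)-h(0)\le-\frac{\epsilon r}{80}.$$
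Each move thus lowers $F$ by at least $\epsilon^2/(3200L)$. This bounds the number of gradients.

*Termination.* Suppose $\|u_1\|_T\le r$, and write $H_j=h+\psi_j$. We show by induction that $\|u_j-u_{j-1}\|_T\le r_j$.

Given this bound, Lemma 5 shows that $u_j$ is $\eta_j$-optimal for $H_j$ on the ball of radius $r_j$ around itself. By convexity,
$$H_j(u)\ge H_j(u_j)-\eta_j-\tfrac\alpha6\|u-u_j\|_T\qquad\text{for all }u.$$
Also $H_{j+1}(u_{j+1})\le H_j(u_j)+\eta_{j+1}$. Together these give
$$\tfrac{5\alpha}6\|u_{j+1}-u_j\|_T\le\eta_j+\eta_{j+1}=\tfrac\alpha2r_{j+1},$$
which completes the induction.

In particular, $\|u_J\|_T\le2r$. The second part of Lemma 5 gives $\|T^*\bar b_J\|_*\le\epsilon/4$ and
$$|a-u_J|^2/\beta=\beta|b-\bar b_J|^2\le\eta_J.$$
By the choice of $\beta$ and $J$,
$$\|a-u_J\|_T\le r,\qquad\|T^*(b-\bar b_J)\|_*\le D(TK)\eta_J/r\le\epsilon/4.$$

Let $x^+$ be the returned point. Then $y\in\partial g(Tx^+)$ and $\|x^+-x\|=\|a\|_T\le3r$. Hence
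$$\|\nabla f(x^+)+T^*y\|_*\le3r(L_{\nabla f}+2\rho\tau^2)+\frac\epsilon{40}+\frac\epsilon2\le\epsilon.\qquad∎$$

### A.3 Proof of Corollary 1

Put $\beta=\epsilon/(2L_g)$ and $\lambda=\sqrt{\beta L}$. Take $\epsilon$ small enough that $\beta\le\min\{\beta_0,1/(2\rho),L/4\}$. Apply Theorem 1, starting from $(x_1,0)$, to
$$f(x)+\frac{|w|^2}{2\beta}+g(Tx+w),\qquad\|(x,w)\|^2=\|x\|^2+\frac{|w|^2}{\lambda^2}.$$
The new linear map is surjective. The new constant $L$ is at most $L+2\rho(\tau^2+\lambda^2)\le3L$. The initial gap is at most $F(x_1)-\inf(f+g^{\beta_0}\circ T)$.

The output satisfies $y\in\partial g(Tx+w)$, $\|\nabla f(x)+T^*y\|_*\le\epsilon$ and $\lambda|w/\beta+y|\le\epsilon$. Since $|y|\le L_g$, we get $|w|\le\epsilon$.

The image $V$ of the new unit ball satisfies $\lambda B\subset V\subset TK+\lambda B$. Thus $\kappa^+(V)\le D(V)\le1+\tau/\lambda$, which proves the general bound.

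For $\ell_1$, the set $TK$ is the convex hull of $2n$ points of length at most $\tau$. Averages of $h$ of these points form a $\tau/\sqrt h$-net, by Maurey's sampling argument. Lemma 2 gives
$$s_k^+(V)\le\frac{C\tau\sqrt{\log(2n)}}k+\frac{4\lambda}{\sqrt k},\qquad s_k^+(V^\circ)\le\frac1{\lambda\sqrt k}.$$
Therefore $\kappa^+(V)\le C+C(\tau^2\log(2n)/(\beta L))^{1/3}$. ∎

### A.4 Proof of Theorem 2

**Upper bound.** Let $r_*=\min_{z\in Z}\|z\|$. The Euclidean projection of the origin has norm at most $Dr_*$. Given $z\in Z$ with $r=\|z\|>0$, run Split with the indicator of $Z$ as $h$, and with $\psi=\|\cdot\|$, $x_0=0$, $\Lambda=1$, $\eta=r/4$. It returns a point of $Z$ of norm at most $r_*+r/4$. After $C\log(2D)$ repetitions, the norm is at most $2r_*$.

**Lower bound.** Put $k=\kappa$, $s=s_k(K)/2$ and $s'=s_k(K^\circ)/2$. Then $ss'\ge1/4$. The adversary maintains two shrinking compact convex sets $S\subset2K$ and $S'\subset2K^\circ$, using the following lemma.

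**Lemma 6.** Starting from $S=2K$, one can serve any adaptive sequence of at most $ck/\log(2D)$ requests of the following kinds, keeping $S$ nonempty, compact and convex.

- *Freeze $w$:* shrink $S$ so that $\langle w,\cdot\rangle$ is constant on it.
- *Push from $\zeta$:* shrink $S$ so that its Euclidean distance from $\zeta$ is at least $10s$.

The same holds for $S'=2K^\circ$, with $s'$ in place of $s$.

*Proof.* Let $r_0=1/R(K^\circ)$, so that $r_0B\subset K$. Since $s_k(K^\circ)\le1/r_0$, we have $s\ge r_0/2$. Fix a tree in $K$ of depth $k$ and margin $s$. We maintain a current node and a set of surviving leaves below it.

To freeze $w$, let $e$ be its normalized component orthogonal to the previously frozen vectors. If that component is zero, do nothing. Otherwise divide $[-R(K),R(K)]$ into intervals of length at most $r_0/(4\sqrt k)$. Since $k\le D$, at most $9D^2$ intervals are needed. Keep the leaves whose value of $\langle e,\cdot\rangle$ lies in the most popular interval. Intersect $S$ with the hyperplane on which $\langle e,\cdot\rangle$ equals its midpoint.

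Next we describe a cut at distance $s/2$ from a given point $\zeta$. While one child of the current node holds more than three quarters of the survivors, move to it and discard the other leaves. Once each child holds at least a quarter, choose a sign $\sigma$ with $\sigma(\langle u,\zeta\rangle-\theta)\le0$. Move to that child and keep only its leaves. Intersect $S$ with $\{\sigma(\langle u,\cdot\rangle-\theta)\ge s/2\}$. By (2), a push can be served with $400$ such cuts.

There are at most $k$ moves down the tree. During the first $q$ requests, the number of survivors is therefore at least
$$2^k(3/4)^k\,(9D^2\,4^{400})^{-q}.$$
This exceeds one for $q\le ck/\log(2D)$, so the procedure never reaches a leaf.

Each survivor is within distance $r_0/8$ of its orthogonal projection onto the intersection of the frozen hyperplanes. That projection lies in $2K$ and satisfies every halfspace constraint. So it lies in $S$. ∎

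Consider an algorithm making $N-1$ calls, and treat its output as query $w_N$. On query $w_t$, the adversary does the following.

1. Freeze $w_t$ in $S$ and $S'$. Let $x^-$ be the point of $S$ of least Euclidean norm. Freeze $x^-$ in $S'$.
2. Let $U$ be the span of the vectors frozen in $S'$. All points of $S'$ have the same projection $\zeta$ onto $U$. Push $S'$ from $\zeta$, and let $y$ be its point nearest to $\zeta$. Set $v_t=5s(y-\zeta)/|y-\zeta|$.
3. Push $S$ from $x^-$, and freeze $v_t$ in $S$. Let $x^+$ be the point of $S$ of least Euclidean norm. Set $p_t=(x^-+x^+)/2$ and $z_t=p_t+v_t$.
4. Answer with the projection of $w_t$ onto $\operatorname{conv}(z_1,\dots,z_t)$. Freeze $z_t$ in $S$ and $S'$.

Each round makes four requests on each set. Lemma 6 therefore permits $N\le ck/\log(2D)$ rounds.

Step 2 ensures that $v_t\perp U$ and
$$\langle v_t,y'\rangle\ge50ss'\ge12.5\qquad\text{for all }y'\in S'.\tag{4}$$

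After step 3, every $x\in S$ satisfies $\langle x,x^\pm\rangle\ge|x^\pm|^2$. Since $v_t\perp x^-$, it also satisfies $\langle x,v_t\rangle=\langle x^+,v_t\rangle=2\langle p_t,v_t\rangle$. Using $|x^+-x^-|\ge10s=2|v_t|$, we obtain
$$\langle x,z_t\rangle\ge|p_t|^2+\tfrac14|x^+-x^-|^2+2\langle p_t,v_t\rangle\ge|z_t|^2.\tag{5}$$

At the end, choose $x^*\in S$ and $y^*\in S'$. Put $Z=\operatorname{conv}(z_1,\dots,z_N,x^*)$.

*The answers are projections onto $Z$.* Let the answer in round $t$ be $a=\sum_{i\le t}\alpha_iz_i$. A later generator of $Z$ has the form $z=x+v$. Here $x$ belongs to the set $S$ at the end of round $t$, and $v$ is orthogonal to $w_t,z_1,\dots,z_t$.

Both $x-p_t$ and $v_t$ are orthogonal to $w_t,z_1,\dots,z_{t-1}$. Hence so is $z-z_t$. By (5),
$$\langle z-z_t,w_t-a\rangle=-\alpha_t\langle x-z_t,z_t\rangle\le0.$$
Adding $\langle z_t-a,w_t-a\rangle\le0$ gives $\langle z-a,w_t-a\rangle\le0$. So $a$ is the projection of $w_t$ onto $Z$.

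*The output fails.* If $w_N\in Z$, it equals its own projection, and so it lies in $\operatorname{conv}(z_1,\dots,z_N)$. Since $p_t\in2K$ and $y^*\in2K^\circ$, (4) gives $\langle z_t,y^*\rangle\ge8.5$ for every $t$. Thus $\|w_N\|\ge4.25>2\|x^*\|$.

As $Q(K)\ge1$, the lower bound follows. The last assertion of the theorem follows from (1). ∎

### A.5 Proof of Proposition 1

If a set contains the points $\sum_{i\le k}\pm se_i$ for orthonormal $e_i$, then its $s_k$ is at least $s$.

*The $\ell_p$ norms.* By duality, assume $p\ge2$. Using disjoint blocks of coordinates for $K$, and single coordinates for $K^\circ$, we get for $k\le n$
$$s_k(K)\ge\frac{n^a}{\sqrt{2k}},\qquad s_k(K^\circ)\ge k^{-1/2-a}.$$
By Schütt's estimate [17], $K^\circ$ is covered by $2^{k/2}$ Euclidean balls of radius $C(\log(2n)/k)^a$. Apply Lemma 2 to this covering and to the inclusion $K\subset n^aB$. Altogether,
$$cn^{a/(1+a)}\le\kappa\le C(n\log(2n))^{a/(1+a)}.$$

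*Unitarily invariant norms.* Write $\sqrt i\,\chi(i)$ for the norm of a rank-$i$ orthogonal projector. Its dual norm is $\sqrt i/\chi(i)$. Both quantities are nondecreasing in $i$, so $D_0:=\max\chi/\min\chi\le\sqrt d$.

The $i$th singular value of a matrix in $K$ is at most $1/(\sqrt i\chi(i))$. Together with the dual estimate, this gives $D\le(1+\log d)D_0$.

The Dvoretzky–Milman theorem [18], applied to the operator norm on $i\times d$ matrices, gives a subspace of dimension at least $cd$ on which $\|Y\|_{\rm op}\le C|Y|/\sqrt i$. On this subspace,
$$\|Y\|\le C\chi(i)|Y|,\qquad\|Y\|_*\le C|Y|/\chi(i).\tag{6}$$
Use (6) at a minimizer and at a maximizer of $\chi$. This gives $s_k(K)s_k(K^\circ)\ge cD_0/k$ for $k\le cd$. Hence $cD_0\le\kappa\le D$.

*The $\ell_\infty\to\ell_\infty$ norm.* Its unit ball contains every sign pattern on the first column. Its polar contains every sign pattern on the first row. So $d\le\kappa\le D\le\sqrt n=d$. ∎

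### A.6 Proof of Theorem 3

We first prove a statement under geometric assumptions, and then verify them. Fix integers $k,M\ge1$ and a number $\lambda\ge1$. Put $N=M(k+1)$.

Let $E,E_1,\dots,E_M$ be orthogonal subspaces with orthogonal projectors $P,P_1,\dots,P_M$. Put $P'=\sum_\ell P_\ell$. Assume the following.

- **(H1)** We have $\dim E\ge4N+2$ and $|Px|\le\|x\|$ for all $x$. A standard Gaussian vector $G$ in $E$ satisfies $\mathbb E\|G\|\le\lambda\sqrt{\dim E}$.
- **(H2)** We have $\dim E_\ell\ge300k\log(2N)$. There is a seminorm $\nu=\nu\circ P'$ such that $\frac12\nu^2$ is $\lambda^2$-smooth, $\nu(x)\ge\|P'x\|$, and $\nu(x)\ge k|P_\ell x|$ for all $\ell$.

**Lemma 7.** Under (H1) and (H2), there are a $2\lambda^2$-smooth $f$ and a point $x_1$ with the following property. For every deterministic algorithm making fewer than $N$ calls, some convex Lipschitz $g$ satisfies $F(x_1)-\inf F\le4M$ and
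$$\|\nabla f(x)+\xi\|_*\ge\frac1{80\lambda}$$
for all $\xi\in\partial g(x)$ and all $x$ within $\|\cdot\|$-distance $1/4$ of the output.

*Proof. Step 1: the instance.* Let $\delta=k^{-1/2}$. We will choose orthonormal vectors $a_0,a_\ell,e_{\ell j}\in E$ and $v_{\ell j}\in E_\ell$, for $1\le\ell\le M$ and $1\le j\le k$. Define $O_0=a_0$ and
$$z_{\ell j}=O_{\ell-1}+a_{\ell-1}+\delta\Big(2\sum_{i<j}e_{\ell i}+e_{\ell j}+v_{\ell j}\Big),$$
$$O_\ell=O_{\ell-1}+a_{\ell-1}+2\delta\sum_{i\le k}e_{\ell i}+a_\ell.$$

Stage $0$ consists of $O_0$. Stage $\ell\ge1$ consists of $z_{\ell1},\dots,z_{\ell k},O_\ell$. List all these points in order as $z_0,\dots,z_N$, and give each point of stage $\ell$ the offset $\gamma_i=\ell/8$. We have $|Pz_i|\le\varrho:=\sqrt{8M+1}$.

Put $\Lambda=k+\varrho+R(K^\circ)$. Define $g$ through its convex conjugate:
$$g^*(\xi)=\begin{cases}\max_{0\le i\le N}\{\langle z_i,\xi\rangle-\gamma_i\}&\text{if }|P'\xi|\le k\text{ and }|\xi|\le\Lambda,\\+\infty&\text{otherwise.}\end{cases}$$
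Then $g$ is convex and $\Lambda$-Lipschitz. Set $x_1=a_0$ and
$$f(x)=\tfrac12\nu(x)^2-\max_{u\in E,\ |u|\le\varrho}\big\{\langle u,x\rangle-\tfrac12|u|^2\big\}.$$
By (H1) and (H2), $f$ is $(\lambda^2+1)$-smooth.

If $u$ attains the last maximum, then $g(x)\ge\langle u,x\rangle-\varrho|u|$. Hence $F\ge-\varrho^2/2$. Since $g(a_0)\le0$ and $f(a_0)=-1/2$, the initial gap is at most $4M$.

*Step 2: choosing the vectors.* Treat the output as query $N$, with $\beta=1$, padding the queries if necessary. The vector $a_0$ is fixed in advance. On query $(w_t,\beta_t)$, choose the new vectors that occur in $z_t$.

Answer using the function defined by $z_0,\dots,z_t$. Thus the answer is $w_t-\beta_t\xi_t$, where $\xi_t$ minimizes the truncated conjugate plus $\frac{\beta_t}2|\xi|^2-\langle w_t,\xi\rangle$.

Choose each new vector of $E$ orthogonal to all queries so far and to all earlier vectors. We can also ensure that
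$$\|a_\ell\|\le4\lambda,\qquad\max_{j\le k}\Big\|\sum_{i\le j}e_{\ell i}\Big\|\le4\lambda\sqrt k.\tag{7}$$

To see this, make each choice inside an admissible subspace of dimension $m_0=\lceil\dim E/2\rceil$. Let $\omega\ge\sqrt{\dim E/\pi}$ be the mean length of a standard Gaussian vector in $\mathbb R^{m_0}$. Within a stage, track the potential $\mathbb E\max_{j\le k}\|\sum_{i\le j}X_i\|$. Here $X_i=\omega e_{\ell i}$ for vectors already chosen, and the other $X_i$ are independent standard Gaussians in $E$.

By Lévy's maximal inequality, the potential starts at no more than $2\lambda\sqrt{k\dim E}$. Given the direction $e$ of its projection onto the admissible subspace, the next Gaussian has mean $\omega e$. By Jensen's inequality, some choice of $e$ does not increase the potential. This proves the second bound in (7). The case $k=1$ gives the first.

Choose $v_{\ell j}$ orthogonal to the queries so far in stage $\ell$ and to the earlier $v_{\ell i}$. These are at most $2k$ constraints. Require also that
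$$\delta|\langle v_{\ell j},\xi_t\rangle|\le1/8\quad\text{for all earlier times }t.\tag{8}$$
Since $|P'\xi_t|\le k$, a uniformly random admissible unit vector violates a given inequality with probability at most $2\exp(-(\dim E_\ell-2k)/(128k))<1/N$. A suitable vector therefore exists.

*Step 3: consistency.* The optimality condition at time $t$ is
$$w_t-\beta_t\xi_t=\sum_{i\le t}\alpha_iz_i+\mu_1P'\xi_t+\mu_2\xi_t,$$
with convex weights $\alpha_i$ and $\mu_1,\mu_2\ge0$. It follows that $\xi_t$ is orthogonal to all later vectors in $E$, and to the later $v$ vectors of the current stage.

If $z_t=z_{\ell j}$, the same condition gives
$$\langle e_{\ell j}-v_{\ell j},\xi_t\rangle=-\frac{\delta\alpha_t}{\beta_t+\mu_2}+\frac{\delta\alpha_t}{\beta_t+\mu_1+\mu_2}\le0.$$
If $z_t=O_\ell$, it gives $\langle a_\ell,\xi_t\rangle\le0$.

For $i>t$, the difference $z_i-z_t$ consists of $\delta(e_{\ell j}-v_{\ell j})$ or $a_\ell$, respectively, plus later vectors in $E$, plus at most one term $\delta v$. If that $v$ belongs to a later stage, (8) bounds its contribution by $\gamma_i-\gamma_t$. Hence
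$$\langle z_i,\xi_t\rangle-\gamma_i\le\langle z_t,\xi_t\rangle-\gamma_t.$$
The full conjugate dominates the truncated one and agrees with it at $\xi_t$. So every answer is correct for $g$.

*Step 4: a descent direction.* Let $x$ be within distance $1/4$ of the output, and let $\xi\in\partial g(x)$. If $|\xi|=\Lambda$, then
$$|(I-P')(\nabla f(x)+\xi)|\ge\Lambda-k-\varrho=R(K^\circ),$$
so $\|\nabla f(x)+\xi\|_*\ge1$. Otherwise, $x\in\partial g^*(\xi)$ gives
$$x=\sum_i\alpha_iz_i+\mu P'\xi.$$
Here the convex weights are supported on indices attaining the maximum in $g^*(\xi)$. Also $\mu\ge0$, and $\mu=0$ unless $|P'\xi|=k$.

Define a successor map by $z_{\ell j}^+=O_\ell$, by $O_\ell^+=O_{\ell+1}$ for $\ell<M$, and by $O_M^+=O_M$. Put $\bar d=\sum_i\alpha_iz_i^+-x$. Then $P'\bar d=-P'x$. By (7) and (H2),
$$\|\bar d\|\le20\lambda+\nu(x).$$
Since the weights sit on maximizing indices, $\langle\xi,\bar d\rangle\le\frac18-\mu k^2$. Since $|Px|\le\varrho$,
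$$\langle\nabla f(x),\bar d\rangle=-\nu(x)^2-\langle Px,P\bar d\rangle.$$

Let $m_\ell$ be the total weight of stage $\ell$, and let $o_\ell$ be the weight of $O_\ell$. Both $Px$ and $P\bar d$ have nonnegative coefficients in the chosen orthonormal vectors. Moreover,
$$\langle a_\ell,x\rangle=o_\ell+2\sum_{l>\ell}m_l.$$
We also have $\langle a_\ell,\bar d\rangle\ge m_\ell$ for $\ell<M$, and $\langle a_M,\bar d\rangle\ge m_M-o_M$. Using $\sum_\ell m_\ell=1$, we obtain
$$\langle Px,P\bar d\rangle\ge1-\sum_\ell m_\ell(m_\ell-o_\ell)-o_M^2.$$

The output is orthogonal to $a_M$, so $o_M=\langle a_M,x\rangle\le1/4$ by (H1). Stage $0$ has $m_0=o_0$. For $\ell\ge1$, orthonormality of the $v_{\ell j}$ and (H2) give
$$\nu(x)\ge k|P_\ell x|\ge m_\ell-o_\ell-\mu k^2.$$
Combining these estimates,
$$-\langle\nabla f(x)+\xi,\bar d\rangle\ge\frac{13}{16}-\nu(x)+\nu(x)^2\ge\frac{1+\nu(x)}4.$$
Dividing by $\|\bar d\|$ proves the lemma. ∎

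It remains to verify the assumptions and rescale. Multiplying the norm by a constant does not affect the theorem.

*The $\ell_p$ norms, $p\ge2$.* Use $\|x\|=n^a\|x\|_p\ge|x|$. Let $E$ consist of half the coordinates. Take the $E_\ell$ to be disjoint blocks of $m=\lceil300k\log(2n)\rceil$ other coordinates.

Set $q=\min\{p,2+\log n\}$ and $\nu(x)=n^a\|P'x\|_q$. We have $\|\cdot\|_p\le\|\cdot\|_q\le e\|\cdot\|_p$. The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-smooth for $\|\cdot\|_q$, both for vector norms and for Schatten norms [19]. Also $\nu(x)\ge(n/m)^a|P_\ell x|$.

Thus (H1) and (H2) hold with
$$\lambda=C\sqrt{\log(2n)},\qquad k=\max\big\{1,\big\lfloor c(n/\log(2n))^{a/(1+a)}\big\rfloor\big\},$$
provided $Mk\le cn/\log(2n)$.

*The Schatten norms, $p\ge2$.* Use $\|X\|=d^a\|X\|_{S_p}$ and $k=\lfloor d^a\rfloor$. Let $E$ consist of half the rows. Take the $E_\ell$ to be row segments of length $m$, filling the other rows in order.

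The union of these segments consists of at most two submatrices, so $P'$ has norm at most $2$. With $\nu(X)=d^a\|P'X\|_{S_q}$, the same $\lambda$ and the same range of $Mk$ work.

*Unitarily invariant norms.* Take the subspaces in (6) at a minimizer and at a maximizer of $\chi$. Pass to orthogonal subspaces of them, each still of dimension at least $cd$. Let the first be $E$, and place the $E_\ell$ in the second.

Scale the norm so that $\|Y\|_*\le|Y|$ and $\|Y\|\le C|Y|$ on $E$. This gives (H1). By (6), the Hilbertian seminorm $\nu(X)=CD_0|P'X|$ satisfies $\|P'X\|\le\nu(X)\le C'\|X\|$ for an absolute constant $C'$. So (H2) holds with $k=\lfloor D_0\rfloor$ and constant $\lambda$, provided $Mk\le cd/\log(2d)$.

*Rescaling.* Replace $F(x)$ by $AF(x/b)$, where $b=320\lambda^3\epsilon/L$ and $A=160\lambda\epsilon b$. The smoothness constant becomes $L$ and the residual bound becomes $2\epsilon$. The excluded radius is $b/4\ge\epsilon/L$. The initial gap is at most $4MA\le\Delta$ whenever $M\le cL\Delta/(\lambda^4\epsilon^2)$.

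Take the largest $M$ permitted by this inequality and by the dimension conditions. The hypotheses of the theorem ensure $M\ge1$. In every case $\lambda^4\le C\log^2(2n)$, and Appendix A.5 gives $k\ge c\kappa/\log(2n)$. Since $N\ge Mk$, the theorem follows. ∎
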